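# High Rank Gradients and How Far They Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonthalia, Murray and Montúfar gave conditions under which the inner-layer gradient of a two-layer network is approximately rank two on spiked Gaussian data with a power-law bulk. We determine how far this conclusion extends. Their condition on the norm of the weights is sharp up to its logarithmic factor: once it fails, no fixed rank suffices until the spike becomes large. We then find the exponent of the largest possible stable rank for each of the six activations they consider. The worst case is a bulk spectrum $1/k$, where the order is $(n/\log n)^{1/3}$ for smooth activations and $(n/\log n)^{1/2}$ for ReLU. The matching examples have polynomially many asymptotically equal singular values, already for a single-index target. Finally, for Sigmoid and Tanh we prove a sharp bound that is uniform over data-dependent weights. It shows that a large spike forces rank one for independent weights, but not for dependent ones.

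## 1 Introduction

Low-rank structure in the gradient underlies both one-step analyses of feature learning [2, 3, 4] and memory-efficient optimizers [9]. Sonthalia, Murray and Montúfar [1] studied it for anisotropic weights $W$ and for data with a spike of size $n^\nu$ and bulk eigenvalues $k^{-\alpha}$. For $\nu<1/2$, their bounds give an approximately rank-two gradient when

$$\|W\|_2\log n=o\big(n^{\frac12-\nu-\frac\alpha2}\big).\tag{1}$$

This condition excludes every $W$ once $2\nu+\alpha\ge1$. That region contains the exponents they estimate for CIFAR-10 embeddings.

We ask two questions: *1) is (1) a limitation of the proof or of the phenomenon?* and *2) how large can the rank be without it?* Our contributions are as follows.

- **Sharp Thresholds (Theorems 1 and 2):** The worst-case limiting rank is one, two or unbounded, and we locate all the boundaries. There is no rank-three phase.
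- **The Largest Possible Rank (Theorems 3 and 4):** We prove polynomial upper bounds on the stable rank with no condition on $\|W\|_2$, and construct gradients that attain their exponents.
- **Dependence on the Activation (Section 4):** The exponent for ReLU differs from that for analytic activations. For $\alpha>1$, ELU has a third exponent between the two.
- **Data-Dependent Weights (Theorem 5):** For Sigmoid and Tanh with $0<\alpha<1$, the largest stable rank has order $n^{\alpha/(1+2\alpha)}$ at every spike size.

### 1.1 Related work

**Rank of the gradient in two-layer networks:** At initialization, the gradient is approximately rank one for isotropic data [2] and for a large spike aligned with the target [4]. The closest work to ours is [1]. Young, Montúfar and Sonthalia [5] use its decomposition to describe the features after one step from a uniform initialization. Moniri and Hassani [6] show that the second gradient has several spikes, for isotropic data and polynomial activations. Xu et al. [7] separate smooth activations from ReLU for whitened data and small initialization. Davis and Drusvyatskiy [8] find gradients of large nuclear rank in random feature regression with many outputs. To our knowledge, neither a polynomial lower bound nor a matching upper bound was known for the model of [1].

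**Techniques:** Our smooth examples exploit the second-order term of the population gradient, which is central in [3]. The observation that a nonzero mean forces a large singular value appears in [2, 8]. Testing ridge functions against nearly orthogonal waves comes from lower bounds on Kolmogorov widths [10, 11], and weighted Hermite sums come from [12]. The lower bound through the least singular value of $X$ follows [13].

## 2 Setup and Assumptions

We use the data and network model of [1], with $n$ samples, input dimension $d$ and width $m$.

**Assumption 1 (Proportional scaling).** As $d\to\infty$, the ratio $n/d$ has a limit in $(0,1)$ and $m/d$ has a limit in $(0,\infty)$.

**Data:** The pairs $(x_i,y_i)$ are i.i.d., and $X\in\mathbb R^{n\times d}$ has rows $x_i^T$.

**Assumption 2 (Inputs).** We have $x\sim N(0,\Sigma)$ with $\Sigma=\hat\Sigma+\zeta^2qq^T$. Here $q$ is a unit vector, $\zeta=n^\nu$, the eigenvalues of $\hat\Sigma$ are $k^{-\alpha}$, and $\alpha,\nu\ge0$ are fixed.

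Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_k$. The coordinates $\xi_k=\lambda_k^{-1/2}e_k^Tx$ are independent standard Gaussians. Weyl's inequalities give

$$\zeta^2\le\lambda_1\le\zeta^2+1,\qquad k^{-\alpha}\le\lambda_k\le(k-1)^{-\alpha}\quad(k\ge2).$$

Our results are governed by

$$T=\operatorname{tr}\Sigma,\qquad \rho=n/T.$$

We have $\rho\asymp n^{\min(\alpha,\,1-2\nu)}$, except that $\rho\asymp n/\log n$ when $(\alpha,\nu)=(1,0)$.

**Network:** The network is $f(x)=\gamma_ma^T\sigma(Wx)$, where $W\in\mathbb R^{m\times d}$ has rows $w_j^T$.

**Assumption 3 (Parameters and activation).** The $a_j$ are independent uniform signs, independent of the data, and $\|w_j\|=1$. The activation is $L$-Lipschitz, and $\mu_j=\mathbb E_x\sigma'(w_j^Tx)\ge\mu_0$ for a constant $\mu_0>0$.

We call $\sigma$ *smooth* if $\sigma'$ is also $L$-Lipschitz. The *standard smooth activations* are Sigmoid, Tanh, Softplus, Swish and ELU. We call the first four *analytic*.

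**Gradient:** For a loss $\ell$, the residues are $r_i=\partial_f\ell(f(x_i),y_i)$. The gradient of the average loss is

$$G=\frac{\gamma_m}{n}X^T\big[(ra^T)\circ\sigma'(XW^T)\big].$$

Inside an expectation, $r$ denotes the residue of one sample, with $W$ and $a$ held fixed.

**Assumption 4 (Independent weights and nondegenerate residues).** The matrix $W$ is deterministic. For a constant $\kappa$, we have $\mathbb Er^8\le\kappa$ and $\mathbb E[r^2\mid x]\ge1/\kappa$.

Random weights independent of the data are covered by conditioning. The assumption places no smoothness requirement on the target.

**Regression models:** Our examples use the mean-field scaling $\gamma_m=1/m$, the squared loss, and labels $y=f_*(x)+\varepsilon$. Here $|f_*|\le1$, and $\varepsilon$ is a fixed centered subgaussian variable of positive variance, independent of $x$. The rows of $W$ lie in

$$\mathcal W=\{w\in\mathbb S^{d-1}:w^T\Sigma w\le R\}$$

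for a fixed $R\ge2$. We call this a *regression model*. Appendix B checks our assumptions, and those of [1], for the examples.

**Measures of rank:** Write $s_1\ge s_2\ge\cdots$ for singular values and $\operatorname{sr}(G)=\|G\|_F^2/\|G\|_2^2$ for the stable rank. At most $\operatorname{sr}(G)/t^2$ singular values exceed $ts_1$. We call $G$ *$K$-flat* if

$$s_K/s_1\to1\quad\text{and}\quad s_{K+1}/s_1\to0\quad\text{in probability.}$$

The notation $A_n=\Omega_P(b_n)$ means $b_n/A_n=O_P(1)$.

## 3 The Rank-Two Regime Ends at a Sharp Threshold

We first give sufficient conditions, without logarithmic losses or an alignment assumption.

**Theorem 1 (Rank one and rank two).** Suppose Assumptions 1–4 hold, $\sigma$ is smooth, and $\|W\|_2=O(B)$ for a sequence $B\ge1$. The following limits hold in probability.

1. If $B^2\zeta^4=o(T)$, then $s_2(G)/s_1(G)\to0$.
2. If $B^2\zeta^2=o(T)$, then $s_3(G)/s_1(G)\to0$.
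3. If $\nu>1/2$, then $s_2(G)/s_1(G)\to0$. This part needs neither smoothness nor a bound on $\|W\|_2$.

None of these conditions can be weakened.

**Theorem 2 (Sharpness).** Let $\sigma$ be a standard smooth activation and let $B\ge1$. In each case below there is a regression model with deterministic $W$ and $\|W\|_2=O(B)$ that has the stated property.

1. If $B^2\zeta^2=o(T)$ and $T=O(B^2\zeta^4)$, then $s_2(G)/s_1(G)=\Omega_P(1)$.
2. If $T=O(B^2\zeta^2)$, $\nu\le1/2$ and $K$ is any fixed positive integer, then $s_K(G)/s_1(G)=\Omega_P(1)$.

For $B=n^\omega$ we obtain the following phase diagram. The only exception is $(\alpha,\nu,\omega)=(1,0,0)$, where the rank is one.

| Regime | Worst-case limiting rank |
|---|---|
| $2\omega+4\nu+\alpha<1$ | $1$ |
| $2\omega+2\nu+\alpha<1\le2\omega+4\nu+\alpha$ | $2$ |
| $2\omega+2\nu+\alpha\ge1$ and $\nu\le1/2$ | unbounded |
| $\nu>1/2$ | $1$ |

Thus the exponent in (1) is optimal. The table also corrects a remark following [1, Theorem 3.1], according to which (1) and $\nu<1/4$ give rank one. The point $(\alpha,\nu,\omega)=(2/5,1/5,0)$ satisfies both conditions and lies in the second row.

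## 4 Ill-Conditioned Data Allows a High-Rank Gradient

### 4.1 Independent Weights: Smooth and ReLU Activations

We now drop the bound on $\|W\|_2$ and ask how fast the rank can grow.

**Theorem 3 (Upper bounds).** Under Assumptions 1–4, $\operatorname{sr}(G)=O_P(1+\rho^\theta)$ in each of the following cases.

1. For every activation, with $\theta=\frac1{1+\alpha}$.
2. For smooth activations, with $\theta=\frac1{1+\alpha+\min(\alpha,1)}$.
3. For the four analytic activations and rows in $\mathcal W$, with any $\theta>\frac1{1+2\alpha}$.

In particular, the stable rank is bounded when $\alpha=0$ or $\nu\ge1/2$. Everywhere else it can grow polynomially.

**Theorem 4 (Flat spectra).** Let $\alpha>0$, $\nu<1/2$ and $K=K_n\to\infty$. In each of the following cases there is a regression model with deterministic $W$ whose gradient is $K$-flat.

1. The activation is ReLU and $K=o(\rho^{1/(1+\alpha)})$.
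2. The activation is standard smooth and $K=o(\rho^{1/(1+2\alpha)})$.
3. The activation is ELU, $\alpha>1$ and $K=o(\rho^{1/(2+\alpha)}/\log n)$.

In the first two cases the target is a fixed, centered, smooth function of the leading coordinate $\xi_1$.

A $K$-flat matrix has stable rank at least $(1-o_P(1))K$. Every approximation of it by a matrix of rank below $K$ has relative operator-norm error at least $1-o_P(1)$. Hence Theorem 3 has the optimal order for ReLU, and for the standard smooth activations when $\alpha\le1$. For $\alpha>1$ it is optimal up to $\log n$ for ELU and up to $n^{o(1)}$ for the analytic activations.

The exponents have a simple explanation. After normalization, the sampling noise has size $\rho^{-1/2}$ in Frobenius norm, and it keeps the operator norm of the gradient at least this large. The rank therefore counts how many population singular values can be held above that level.

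Split the neurons into $K$ groups, pointing along different eigenvectors of index about $K$. Each group has weight $K^{-1/2}$, and the input contributes a factor $K^{-\alpha/2}$. A smooth derivative $\sigma'$ contributes another $K^{-\alpha/2}$, while the scale-invariant derivative of ReLU contributes none. For ELU, the kink in $\sigma'$ lets $K$ groups be distinguished within only $O(\log n)$ directions. The second factor is then replaced by $K^{-1/2}$, the cost of sharing one target among the groups.

### 4.2 Dependence between $W$ and $X$

**Theorem 5 (Data-dependent weights).** Let $0<\alpha<1$ and $\nu\ge0$. Consider a regression model with bounded noise and Sigmoid or Tanh activation.

1. There is a constant $C$ such that, with probability $1-o(1)$,
$$\operatorname{sr}(G)\le Cn^{\alpha/(1+2\alpha)}$$
simultaneously for all $a\in\{\pm1\}^m$ and all $W$ with rows in $\mathcal W$.
2. Let $K\to\infty$ with $K=o(n^{\alpha/(1+2\alpha)})$. For the target of Theorem 4(2), there is a matrix $W$ with rows in $\mathcal W$, depending on $a$ and the data, for which $G$ is $K$-flat.

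Part 1 applies at every step of every training algorithm, for as long as the rows stay in $\mathcal W$.

Part 2 shows that Theorem 1(3) needs independence. In [1], an approximately rank-one gradient is inferred from Theorem 3.2, without independence, whenever $\nu\ge1/2$ and $\nu>\beta/2$. Here $\beta$ is their residue alignment exponent. Our example satisfies their assumptions with $\beta=0$ and arbitrarily large $\nu$, so this inference fails. Their inequalities bound the two spike terms $S_{12}$ and $S_2$ separately, and in our example these terms cancel to leading order.

## 5 Conclusion

For independent weights, the rank-two description of [1] holds in the low-rank regimes of Theorem 1 and fails in the remaining one. Without a bound on $\|W\|_2$, the following summary replaces it.

> **How large can the stable rank be?** For independent weights with rows in $\mathcal W$ and $\rho=n/\operatorname{tr}\Sigma\to\infty$, the worst case is $\rho^{\theta+o(1)}$, with $\theta$ as follows.
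>
> | Activation | $0<\alpha\le1$ | $\alpha>1$ |
> |---|---|---|
> | ReLU | $1/(1+\alpha)$ | $1/(1+\alpha)$ |
> | ELU | $1/(1+2\alpha)$ | $1/(2+\alpha)$ |
> | Sigmoid, Tanh, Softplus, Swish | $1/(1+2\alpha)$ | $1/(1+2\alpha)$ |

The weights in our lower bounds are constructed. We do not know whether gradient descent from a uniform initialization reaches comparable ranks. Extending Theorem 5 to $\alpha\ge1$ and to unbounded activations also remains open.

## A Proofs

**Notation.** Constants $c,C>0$ do not depend on $n$ and may change between lines. The variables $Z,Z'$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. The matrix $\Xi\in\mathbb R^{n\times d}$ holds the coordinates $\xi_{ik}$ of the samples. It is standard Gaussian, so by Assumption 1 its $n$ singular values lie in $[c\sqrt n,C\sqrt n]$ with probability $1-o(1)$.

Let $P_k$ be the projection onto the span of $e_{k+1},\dots,e_d$. Bessel's inequality gives, for every square-integrable scalar $Y$,

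$$\|\mathbb E[Y P_kx]\|^2\le\lambda_{k+1}\mathbb EY^2.\tag{2}$$

Define

$$H=\frac1{n\sqrt m}\sum_{i=1}^nr_ix_i\,\sigma'(Wx_i)^T,\qquad M=\frac1{\sqrt m}\mathbb E\big[r\,x\,\sigma'(Wx)^T\big].$$

Since $G=\gamma_m\sqrt m\,H\operatorname{diag}(a)$, it suffices to study $H$. In a regression model put $h=-f_*$, so that $r=f+h-\varepsilon$, and let

$$M_*=m^{-1/2}\,\mathbb E[h\,x\,\sigma'(Wx)^T].$$

Finally, write $\operatorname{tail}_k(A)=\sum_{l>k}s_l(A)^2$. With $\|\cdot\|_*$ denoting the nuclear norm,

$$\operatorname{tail}_{k+l}(A+A')\le2\operatorname{tail}_k(A)+2\operatorname{tail}_l(A'),\qquad\operatorname{tail}_k(A)\le\|A\|_*^2/k.\tag{3}$$

### A.1 Upper and Lower Bounds

The three lemmas in this subsection are under Assumptions 1–4.

**Lemma A.1 (Sampling error).** Each entry of $e_k^T(H-M)$ has second moment at most $C\lambda_k/(mn)$. Hence $\|H-M\|_F=O_P(\rho^{-1/2})$. In a regression model, both statements hold with $M_*$ in place of $M$ if we also average over $a$.

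*Proof.* An entry of $e_k^TH$ has variance at most $L^2\lambda_k\mathbb E[r^2\xi_k^2]/(mn)$. Summing over all entries gives $CT/n$. The square of an entry of $e_k^T(M-M_*)$ is at most $L^2\lambda_k\mathbb Ef^2/m$, and

$$\mathbb E_a\mathbb Ef^2=m^{-2}\sum_j\mathbb E\sigma(w_j^Tx)^2\le C/m.\qquad\square$$

**Lemma A.2 (Noise floor).** Let $v$ be the indicator vector of a fixed set $\mathcal J$ of at least $m/2$ neurons, normalized to unit length. Then $\|Hv\|=\Omega_P(\rho^{-1/2})$. In particular, $s_1(H)=\Omega_P(\rho^{-1/2})$.

*Proof.* Let $b(x)$ be the average of $\sigma'(w_j^Tx)$ over $\mathcal J$. Put $Y=r\,b(x)\,x$ and $U=\sum_iY_i$, so that $\|Hv\|\ge\|U\|/(\sqrt2n)$.

We have $|b|\le L$ and $\mathbb Eb^2\ge\mu_0^2$. Taking $t=\mu_0^2/(2L^2)$ gives

$$\mathbb E[b^2\xi_k^2]\ge t^2\big(\mu_0^2-L^2\,\mathbb P(|\xi_k|<t)\big)\ge t^2\mu_0^2/2.$$

Assumption 4 now gives $\mathbb E\|Y\|^2\ge cT$. It also gives $\mathbb E\|Y\|^4\le CT^2$, by Cauchy–Schwarz.

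Let $\eta\sim N(0,I_d)$ be independent of everything else and set $V=\eta^TY/\sqrt T$. Call $\eta$ *good* if $\mathbb E[V^2\mid\eta]\ge c/2$ and $\mathbb E[V^4\mid\eta]\le72C$. A nonnegative Gaussian quadratic form has second moment at most three times its squared mean. By Paley–Zygmund, the first condition therefore has probability at least $1/12$. By Markov, the second fails with probability at most $1/24$. So $\eta$ is good with probability at least $1/24$.

For good $\eta$, $0<t\le1$ and large $n$,

$$\mathbb P\big(|\eta^TU|\le7t\sqrt{nT}\mid\eta\big)\le C'(t+n^{-1/2}).$$

This follows from Berry–Esseen if the conditional variance of $V$ is at least $c/4$. Otherwise its squared conditional mean is at least $c/4$, and the bound follows from Chebyshev.

Given $U$, we have $|\eta^TU|\le7\|U\|$ except with probability at most $1/49$. Therefore

$$\Big(\tfrac1{24}-\tfrac1{49}\Big)\,\mathbb P\big(\|U\|\le t\sqrt{nT}\big)\le C'(t+n^{-1/2}).\qquad\square$$

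**Lemma A.3 (Population spectrum).** Let $1\le K<d$.

1. For every activation, $\operatorname{tail}_K(M)\le CK^{-\alpha}$.
2. For smooth activations, $\operatorname{tail}_{2K}(M)\le C(K^{-2\alpha}+K^{-1-\alpha})$.
3. For analytic activations, $\alpha>1$ and rows in $\mathcal W$, we have $\operatorname{tail}_k(M)\le K^{-2\alpha+o(1)}$ for some $k\le K^{1+o(1)}$, as $K\to\infty$.

The constants in parts 1 and 2 depend only on $L$ and a bound on $\mathbb Er^4$.

*Proof.* The matrix $M-P_KM$ has rank at most $K$. Applying (2) to each column gives $\|P_KM\|_F^2\le C\lambda_{K+1}$, which proves part 1.

For part 2, put $x'=x-P_Kx$ and write

$$P_KM=M'+M'',\qquad M'=m^{-1/2}\,\mathbb E[r\,P_Kx\,\sigma'(Wx')^T].$$

We have $|\sigma'(w_j^Tx)-\sigma'(w_j^Tx')|\le L|w_j^TP_Kx|$, and the Gaussian $w_j^TP_Kx$ has variance at most $\lambda_{K+1}$. So (2) and Cauchy–Schwarz give

$$\|M''\|_F^2\le C\lambda_{K+1}^2\le CK^{-2\alpha}.$$

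Let $\chi=\mathbb E[rP_Kx\mid x']$. Applying (2) conditionally on $x'$ gives $\mathbb E\|\chi\|^2\le CK^{-\alpha}$. Now $M'=m^{-1/2}\mathbb E[\chi\,\sigma'(Wx')^T]$ is an average of rank-one matrices, so

$$\|M'\|_*\le L\,\mathbb E\|\chi\|\le CK^{-\alpha/2}.$$

Part 2 follows from (3).

For part 3, split each function $\sigma'(w_j^Tx')$ into its projection onto the space $\mathcal V$ of Lemma A.6 and a remainder. The projections contribute a matrix of rank at most $\dim\mathcal V$ to $M'$. By Cauchy–Schwarz, the remainders contribute a matrix whose squared nuclear norm is at most $CK^{-\alpha}K^{1-\alpha+o(1)}$. Apply (3), with total rank $k=2K+\dim\mathcal V$. $\square$

### A.2 Threshold Proofs

**Proof of Theorem 1.** For part 3,

$$s_2(H)\le\|P_1H\|_2\le L\|\Xi\|_2\|r\|/n=O_P(1).$$

Since $\rho\to0$, Lemma A.2 finishes this case.

In parts 1 and 2, $\delta:=B^2\lambda_1/T\to0$. As $T\le\lambda_1+d$, this forces $T=O(n)$. Put $\sigma'_\perp=\sigma'(Wx)-\mu$ and $A=m^{-1/2}r\,x\,(\sigma'_\perp)^T$. Then $H_\perp=n^{-1}\sum_iA_i$ differs from $H$ by a matrix of rank at most one. Hence

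$$s_2(H)\le\|H_\perp\|_2,\qquad s_3(H)\le\|P_1H_\perp\|_2.$$

**Mean:** For a unit vector $v$, the variable $v^T\sigma'_\perp$ is a centered $O(B\sqrt{\lambda_1})$-Lipschitz function of $\xi$. Gaussian concentration gives $\|v^T\sigma'_\perp\|_{L^4}\le CB\sqrt{\lambda_1}$. By (2),

$$\sqrt\rho\,\|\mathbb EA\|_2\le CB\lambda_1/\sqrt T,\qquad\sqrt\rho\,\|P_1\mathbb EA\|_2\le C\sqrt\delta.$$

The first bound tends to zero in part 1, and the second in part 2.

**Fluctuation:** Hölder's inequality gives $\mathbb E\|A\|_F^4\le CT^2$, as well as

$$\|\mathbb EAA^T\|_2\le C\lambda_1\le C\delta T,\qquad\|\mathbb EA^TA\|_2\le CTB^2\lambda_1/m\le C\delta T.$$

The same bounds hold for $\bar A=A-\mathbb EA$. Put $U=\sum_i\bar A_i$ and expand $\mathbb E\operatorname{tr}[(UU^T)^2]$. Only terms whose indices are paired survive. The crossing pairing is bounded using

$$\mathbb E\operatorname{tr}[(\bar A_1\bar A_2^T)^2]\le\mathbb E\|\bar A_1\bar A_2^T\|_F^2=\|\mathbb E\bar A^T\bar A\|_F^2.$$

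Both second-moment matrices of $\bar A$ are positive semidefinite with trace at most $CT$. Therefore

$$\mathbb E\|U\|_2^4\le n\,\mathbb E\|\bar A\|_F^4+n^2\|\mathbb E\bar A\bar A^T\|_F^2+2n^2\|\mathbb E\bar A^T\bar A\|_F^2\le Cn^2T^2(n^{-1}+\delta).$$

So $\|U\|_2/n=o_P(\rho^{-1/2})$, and Lemma A.2 completes the proof. $\square$

For the constructions, define for $k\ge2$ and $0\le u<1$ the unit vectors

$$w_k(u)=u\lambda_1^{-1/2}e_1+(1-u^2/\lambda_1)^{1/2}e_k.\tag{4}$$

They lie in $\mathcal W$ and satisfy

$$w_k(u)^Tx=u\xi_1+\tau_k(u)\xi_k,\qquad\tau_k(u)^2=(1-u^2/\lambda_1)\lambda_k.$$

**Proof of Theorem 2.** Assign each neuron $j$ an index $\iota(j)\in(d/2,d]$, using each index $O(1)$ times. A neuron *of type $u$* has weight $w_{\iota(j)}(u)$. If $N'$ neurons have nonzero type, then

$$\|W\|_2\le\|We_1\|+\|WP_1\|_2\le\sqrt{N'/\lambda_1}+O(1).\tag{5}$$

For fixed $u$, the numbers $\tau_{\iota(j)}(u)$ converge to a limit $\tau(u)$, uniformly in $j$. The limit is $0$ if $\alpha>0$, is $1$ if $\alpha=0<\nu$, and is $\sqrt{1-u^2/2}$ if $\alpha=\nu=0$. Put $p_u(z)=\mathbb E\sigma'(uz+\tau(u)Z')$.

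**Rank two:** The hypotheses imply $\lambda_1\to\infty$, $\lambda_1=o(T)$ and $T=O(n)$. Give $N=\lceil T/\lambda_1\rceil=o(m)$ neurons type $1/2$, and give the others type $0$. By (5), $\|W\|_2=O(B)$.

Lemmas A.4 and A.5 provide $g$ with $|g|\le1$ and

$$\mathbb Eg(Z)=\mathbb E[Zg(Z)]=0,\qquad\mathbb E[Zg(Z)p_{1/2}(Z)]\ne0.$$

Take $h=g(\xi_1)$. The columns of $M_*$ of type $0$ vanish. The others equal $\sqrt{\lambda_1/m}\,(c_0e_1+o(1))$ for a constant $c_0\ne0$.

Let $v_1$ and $v_0$ be the normalized indicators of the types $1/2$ and $0$. Lemma A.1 gives

$$\sqrt\rho\,Hv_1=c_ne_1+o_P(1),\qquad\sqrt\rho\,e_1^THv_0=o_P(1),\qquad\sqrt\rho\,\|H\|_F=O_P(1),$$

with $|c_n|\asymp1$. Lemma A.2 gives $\sqrt\rho\,\|Hv_0\|=\Omega_P(1)$. The two images are asymptotically orthogonal, so $s_2/s_1=\Omega_P(1)$.

**Unbounded rank:** Since $\nu\le1/2$, we have $T=O(n)$. Choose an integer $N\asymp T$ with $KN\le m$. For each $k\le K$ give $N$ neurons type $u_k=k/(2K)$, and give the rest type $0$. Again (5) yields $\|W\|_2=O(B)$.

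Lemmas A.4 and A.5 provide $g_1,\dots,g_K$ and $c_0>0$ such that

$$\sum_k|g_k|\le1,\qquad\mathbb Eg_k(Z)=0,\qquad\mathbb E[g_k(Z)p_{u_l}(Z)]=c_0\mathbf 1_{k=l}.$$

Take $h=\sum_kg_k(\xi_1)\sin\xi_{k+1}$. No preactivation involves $\xi_2,\dots,\xi_{K+1}$, and $\mathbb E[Z\sin Z]=\mathrm e^{-1/2}$. So column $j$ of $M_*$ is

$$(\mathrm em)^{-1/2}\sum_k\lambda_{k+1}^{1/2}\,\mathbb E[g_k(\xi_1)\sigma'(w_j^Tx)]\,e_{k+1}.$$

This is zero for type $0$. For type $u_k$ it is $(\mathrm em)^{-1/2}(c_0\lambda_{k+1}^{1/2}e_{k+1}+o(1))$. Hence $M_*$ has exactly $K$ nonzero singular values, all of order $\sqrt{N/m}\asymp\rho^{-1/2}$.

On the $K\times KN$ block supporting $M_*$, Lemma A.1 bounds $H-M_*$ by $O_P(\sqrt{N/(mn)})$. Thus $s_K(H)=\Omega_P(\rho^{-1/2})$. The same lemma gives $s_1(H)=O_P(\rho^{-1/2})$. $\square$

### A.3 Stable Rank Proofs

**Proof of Theorem 3.** For any deterministic $k\ge1$, Lemmas A.1 and A.2 give

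$$\operatorname{sr}(H)\le k+\frac{2\operatorname{tail}_k(M)+2\|H-M\|_F^2}{s_1(H)^2}=O_P\big(k+\rho\operatorname{tail}_k(M)\big).$$

For parts 1 and 2, apply Lemma A.3 with $K=\lceil\rho^\theta\rceil$. Part 3 follows from part 2 if $\alpha\le1$ or $\rho$ is bounded. Otherwise apply Lemma A.3(3) with $K=\lceil\rho^{1/(1+2\alpha)}\rceil$. $\square$

**Proof of Theorem 4.** Choose integers $K_0$ such that $K=o(K_0)$ and $K_0$ satisfies the same growth restriction as $K$. Then $K_0=o(d)$, and $\lambda_k=(1+o(1))K_0^{-\alpha}$ uniformly for $K_0<k\le K_0+2K$.

Split the neurons into $K$ groups of size $(1+o(1))m/K$. The neurons in a group share one weight vector, so $M_*$ has rank at most $K$. By Lemma A.1 and Weyl's inequality, it suffices to show that its first $K$ singular values are uniformly $(1+o(1))s_*$, where $\rho s_*^2\to\infty$.

In the first two cases we index the groups by $k=K_0+1,\dots,K_0+K$.

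**ReLU:** Give group $k$ the unit vector proportional to $\lambda_1^{-1/2}e_1+\lambda_k^{-1/2}e_k$. It lies in $\mathcal W$. For $h=g(\xi_1)$,

$$\mathbb E\big[h\,x\,\mathbf 1_{\xi_1+\xi_k>0}\big]=\lambda_1^{1/2}\,\mathbb E[g(Z)Z\Phi(Z)]\,e_1+\lambda_k^{1/2}\,\mathbb E[g(Z)\varphi(Z)]\,e_k.$$

The functions $1,z,z\Phi(z),\varphi(z)$ are linearly independent, as one sees by letting $z\to-\infty$ and then $z\to+\infty$. By Lemma A.4, choose $g$ with $|g|\le1$ that is orthogonal to the first three but not to the fourth.

Different groups then have orthogonal columns, and $s_*\asymp K^{-1/2}K_0^{-\alpha/2}$. Thus $\rho s_*^2\ge c\rho K_0^{-1-\alpha}\to\infty$.

**Smooth activations:** For $g\in C_c^\infty(\mathbb R)$ and $u>0$, define

$$J(u,\tau)=\mathbb E[g(Z)Z\sigma'(uZ+\tau Z')],\qquad Q(u,\tau)=\mathbb E[g(Z)\sigma''(uZ+\tau Z')].$$

Both functions are continuous. For $Q$, this follows from Gaussian integration by parts, which gives

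$$Q(u,\tau)=u^{-1}\,\mathbb E[(Zg(Z)-g'(Z))\sigma'(uZ+\tau Z')].$$

By Lemmas A.4 and A.5, fix a centered $g$ with $|g|\le1$ such that

$$J(\tfrac12,0)=0,\qquad\partial_uJ(\tfrac12,0)=\mathbb E[g(Z)Z^2\sigma''(Z/2)]\ne0,\qquad Q(\tfrac12,0)\ne0.\tag{6}$$

The same lemmas let us make $\mathbb E[Zg(Z)]$ zero or nonzero, as we wish.

Take $h=g(\xi_1)$. For the vectors (4), integration by parts in $\xi_k$ gives

$$\mathbb E[h\,x\,\sigma'(w_k(u)^Tx)]=\lambda_1^{1/2}J(u,\tau_k(u))\,e_1+\lambda_k^{1/2}\tau_k(u)\,Q(u,\tau_k(u))\,e_k.\tag{7}$$

Let $\delta_n=K_0^{-\alpha/4}$ and $I_n=[\frac12-\delta_n,\frac12+\delta_n]$. By (6), the values of $J(\cdot,0)$ at the endpoints of $I_n$ have opposite signs and size $\asymp\delta_n$. Moreover,

$$|J(u,\tau_k(u))-J(u,0)|\le LK_0^{-\alpha/2}=o(\delta_n).$$

So for each $k$ there is $u_k\in I_n$ with $J(u_k,\tau_k(u_k))=0$. Give group $k$ the weight $w_k(u_k)$.

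The $e_1$ term in (7) now vanishes. Uniformly in $k$ and $u\in I_n$, the coefficient of $e_k$ is

$$(1+o(1))\,K_0^{-\alpha}\Big(1-\frac1{4\lambda_1}\Big)^{1/2}Q(\tfrac12,0).\tag{8}$$

Hence $s_*\asymp K^{-1/2}K_0^{-\alpha}$, and $\rho s_*^2\ge c\rho K_0^{-1-2\alpha}\to\infty$.

**ELU:** Let $D=\lceil20\log n\rceil$ and $\Lambda=4\sqrt{\log n}$. Since $\rho$ grows polynomially, we may take $K_0>D$.

There are $v_1,\dots,v_K\in\{\pm D^{-1/2}\}^D$ with $|v_k^Tv_l|\le1/2$ for $k\ne l$. Indeed, for random signs each pair fails with probability at most $2\mathrm e^{-D/8}$, and a union bound applies.

Put $\bar\xi=(\xi_2,\dots,\xi_{D+1})$. Give group $l$ the unit vector

$$\tau\sum_{i=1}^Dv_{li}\lambda_{i+1}^{-1/2}e_{i+1},\qquad\tau^{-2}=\frac1D\sum_{i=1}^D\lambda_{i+1}^{-1}.$$

Its preactivation is $\tau v_l^T\bar\xi$, and $(D+1)^{-\alpha}\le\tau^2\le1$. Take $h=\sin V$, where

$$V=K^{-1/2}\sum_{k=1}^K\Big(\cos(\Lambda v_k^T\bar\xi)\,\xi_{K_0+2k-1}+\sin(\Lambda v_k^T\bar\xi)\,\xi_{K_0+2k}\Big).$$

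Given $\bar\xi$, we have $V=b^T\xi$ for a unit vector $b$ supported on other coordinates. Hence $\mathbb E[h\xi\mid\bar\xi]=\mathrm e^{-1/2}b$. Writing $F_{kl}=\mathbb E[\exp(\mathrm i\Lambda v_k^T\bar\xi)\,\sigma'(\tau v_l^T\bar\xi)]$, each column of $M_*$ in group $l$ is

$$(\mathrm emK)^{-1/2}\sum_k\Big(\lambda_{K_0+2k-1}^{1/2}\operatorname{Re}F_{kl}\;e_{K_0+2k-1}+\lambda_{K_0+2k}^{1/2}\operatorname{Im}F_{kl}\;e_{K_0+2k}\Big).$$

For $k\ne l$, conditioning on $v_l^T\bar\xi$ gives $|F_{kl}|\le\mathrm e^{-3\Lambda^2/8}=n^{-6}$. These terms contribute at most $n^{-6}$ to $M_*$ in Frobenius norm.

For the diagonal terms, $\sigma'(t)=\min(1,\mathrm e^t)$ gives

$$F_{ll}=\mathrm e^{-\Lambda^2/2}+\int_{-\infty}^0\mathrm e^{\mathrm i\Lambda z}p(z)\,dz,\qquad p(z)=(\mathrm e^{\tau z}-1)\varphi(z).$$

Here $p(0)=0$, $p'(0)=\tau\varphi(0)$, and $|p''(0)|+\int_{-\infty}^0|p'''|\le C\tau$. Three integrations by parts yield $F_{ll}=(1+o(1))\tau\varphi(0)/\Lambda^2$.

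The diagonal terms of different groups are orthogonal. Therefore $s_*\asymp K^{-1}K_0^{-\alpha/2}\tau/\log n$, and

$$\rho s_*^2\ge c\rho\,(K_0\log n)^{-2-\alpha}\to\infty.$$

In particular $n^{-6}=o(s_*)$, so the off-diagonal terms are negligible. $\square$

### A.4 Data-Dependent Weights

**Proof of Theorem 5.** Here $M$ and $M_*$ denote the population matrices evaluated at the given $W$ and $a$. We have $r=m^{-1}\sum_l(a_l\sigma(w_l^Tx)-y)$. Applying Lemma A.7 to each column shows that, with probability $1-o(1)$,

$$\|P_1(H-M)\|_F\le Cn^{-\alpha/2}\quad\text{for all $a$ and all $W$ with rows in $\mathcal W$.}\tag{9}$$

**Upper bound:** The following statements hold with probability $1-o(1)$, uniformly in $W$ and $a$.

By Lemma A.7 and the law of large numbers, $n^{-1}\sum_i\varepsilon_ir_i\to-\mathbb E\varepsilon^2$. The noise and the residues are bounded. So there is $c_1>0$ such that $|r_i|\ge c_1$ for at least $c_1n$ samples.

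Next, $\|Xw_j\|^2\le R\|\Xi\|_2^2\le Cn$. By Markov's inequality, all but $c_1n/2$ samples satisfy $m^{-1}\sum_j(w_j^Tx_i)^2\le C_1$, for a suitable constant $C_1$. For such a sample, at least half of the preactivations have absolute value at most $\sqrt{2C_1}$.

Since $\sigma'$ is positive and continuous, the vector with entries $b_i=r_i\,m^{-1}\sum_j\sigma'(w_j^Tx_i)$ satisfies $\|b\|\ge c\sqrt n$. Testing $H$ on the normalized all-ones vector gives

$$s_1(H)\ge\|X^Tb\|/n\ge\lambda_d^{1/2}s_n(\Xi)\|b\|/n\ge cn^{-\alpha/2}.$$

The matrix $H-P_1H$ has rank at most one. By (9), Lemma A.3(2) and $\alpha<1$,

$$\operatorname{sr}(H)\le2K+1+Cn^\alpha(K^{-2\alpha}+n^{-\alpha}).$$

Take $K=\lceil n^{\alpha/(1+2\alpha)}\rceil$.

**Lower bound:** Choose $K_0$ with $K=o(K_0)$ and $K_0=o(n^{\alpha/(1+2\alpha)})$. Use $g$, $\delta_n$ and $I_n$ from the proof of Theorem 4(2).

Pair neurons with opposite signs $a_j$ and distribute the pairs evenly among $K$ groups. Put the $|\sum_ja_j|=O_P(\sqrt m)$ unpaired neurons in one group. Since $K=o(\sqrt m)$, all groups have size $(1+o_P(1))m/K$.

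For $u=(u_k)\in I_n^K$, give group $k$ the weight $w_k(u_k)$. Paired neurons cancel in the output, so $\sup_{u,x}|f(x)|=O_P(m^{-1/2})$. The entries of $e_1^TH$ in group $k$ are proportional to

$$\hat J_k(u)=\frac1n\sum_ir_i\,\xi_{i1}\,\sigma'\big(u_k\xi_{i1}+\tau_k(u_k)\xi_{ik}\big).$$

Deleting $f(x_i)$ from $r_i$ changes this by $O_P(m^{-1/2})$. Deleting $\tau_k(u_k)\xi_{ik}$ changes it by at most $CK_0^{-\alpha/2}\|\Xi\|_2^2/n$. Both bounds are uniform in $k$ and $u$. What remains is the same function of $u_k$ for every $k$. At the two endpoints of $I_n$ it equals $J(u_k,0)+O_P(n^{-1/2})$.

All three errors are $o_P(\delta_n)$. Hence, with probability $1-o(1)$, every $\hat J_k$ is positive on one of the two faces $u_k=\frac12\pm\delta_n$ and negative on the other. The Poincaré–Miranda theorem states that $K$ continuous functions with this sign pattern on a $K$-dimensional cube have a common zero. Choose the lexicographically smallest one. On the exceptional event, set every $u_k=1/2$.

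At the common zero, $H=P_1H$. By (2), $\|P_1(M-M_*)\|_F=O_P(m^{-1/2})$. So (9) gives

$$\|H-P_1M_*\|_F=O_P(n^{-\alpha/2}).$$

By (7) and (8), $P_1M_*$ has rank $K$, and its nonzero singular values are $(1+o_P(1))s_*$ with $s_*\asymp K^{-1/2}K_0^{-\alpha}$. Since $n^\alpha s_*^2\to\infty$, the gradient is $K$-flat. $\square$

### A.5 Helper Results: Moments, Approximation and Concentration

**Lemma A.4 (Prescribing moments).** Let $F_1,\dots,F_p$ be locally integrable and linearly independent modulo null sets. Then $g\mapsto(\mathbb E[g(Z)F_l(Z)])_{l\le p}$ maps $C_c^\infty(\mathbb R)$ onto $\mathbb R^p$.

*Proof.* If $b$ is orthogonal to the range, then $\varphi\sum_lb_lF_l$ vanishes as a distribution. Hence $b=0$. $\square$

In our applications we rescale the resulting functions to meet the bound on the target.

**Lemma A.5 (Linear independence).** Let $\sigma$ be a standard smooth activation, and let $p_u$ be as in the proof of Theorem 2. Each of the following families is linearly independent:

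- $1,\ z,\ z^2\sigma''(z/2),\ z\sigma'(z/2),\ \sigma''(z/2)$;
- $1,\ z,\ zp_{1/2}(z)$;
- $1,\ p_{u_1},\dots,p_{u_K}$, for distinct $u_k\in(0,1)$.

*Proof.* As $t\to-\infty$, we have $\sigma'(t)\sim c\,t^k\mathrm e^{bt}$ and $\sigma''(t)\sim b\sigma'(t)$. The triple $(c,k,b)$ is $(1,0,1)$ for Sigmoid, Softplus and ELU, $(4,0,2)$ for Tanh, and $(1,1,1)$ for Swish.

Also $|\sigma'(t)|\le C(1+|t|)^k\mathrm e^{bt}$ on all of $\mathbb R$. Dominated convergence gives

$$p_u(z)\sim c\,\mathrm e^{b^2\tau(u)^2/2}(uz)^k\mathrm e^{buz}\qquad(z\to-\infty).$$

Within each family, the functions therefore have pairwise different orders of magnitude at $-\infty$. $\square$

**Lemma A.6 (Analytic activations).** Let $\sigma$ be analytic, $\alpha>1$ and $x'=x-P_Kx$. There is a space $\mathcal V$ of polynomials in $\xi_1,\dots,\xi_K$, of dimension at most $K^{1+o(1)}$, such that

$$\sup_{w\in\mathcal W}\operatorname{dist}_{L^2}\big(\sigma'(w^Tx'),\mathcal V\big)^2\le K^{1-\alpha+o(1)}.$$

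*Proof.* Write $w^Tx'=v^T\xi$ with $v\in\mathbb R^K$. Then $\sum_kk^\alpha v_k^2\le R':=R+2^\alpha$. Fix $1<b<\alpha$ and put

$$\delta=(\log K)^{-b},\qquad\pi_k=1+\delta k^\alpha,\qquad p=1/(\alpha-1).$$

Let $\mathcal V$ be spanned by the Hermite polynomials whose multi-index $I$ satisfies $\pi^I:=\prod_k\pi_k^{I_k}\le K^{\alpha-1}$. Then

$$\dim\mathcal V\le\sum_I(K^{\alpha-1}/\pi^I)^p=K\prod_k(1-\pi_k^{-p})^{-1}.$$

The logarithm of the product is at most

$$\delta^{-1/\alpha}\int_0^\infty-\log\big(1-(1+t^\alpha)^{-p}\big)\,dt=o(\log K).$$

The integral converges because $\alpha p>1$.

In the orthonormal Hermite basis, $\exp(\mathrm itv^T\xi)$ has coefficients $\mathrm e^{-t^2\|v\|^2/2}(\mathrm itv)^I/\sqrt{I!}$. Weight their squared moduli by $\pi^I$ and sum over $I\ne0$. This bounds the squared distance to the complexification of $\mathcal V$ by

$$K^{1-\alpha}\mathrm e^{-t^2\|v\|^2}\Big(\mathrm e^{t^2\sum_k\pi_kv_k^2}-1\Big)\le2R't^2K^{1-\alpha}\mathrm e^{\delta R't^2}.\tag{10}$$

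For each of the four activations, $\sigma''$ is holomorphic near the strip $|\operatorname{Im}z|\le1$ and decays exponentially along it. Shifting the contour in its Fourier transform gives

$$\sigma'(s)=\sigma'(0)+\int\frac{\mathrm e^{\mathrm its}-1}{\mathrm it}\,\Psi(t)\,dt,\qquad|\Psi(t)|\le C\mathrm e^{-|t|}.$$

Constants belong to $\mathcal V$. By (10), the range $|t|\le\alpha\log K$ contributes at most $K^{(1-\alpha)/2+o(1)}$ to the distance, since $\delta\log^2K=o(\log K)$. The remaining range contributes $O(K^{-\alpha})$. $\square$

**Lemma A.7 (Uniform concentration).** In the setting of Theorem 5, consider the functions

$$(v^TP_1x)\cdot\big(\pm\sigma(w'^Tx)-y\big)\sigma'(w^Tx)\qquad\text{and}\qquad\varepsilon\cdot\sigma(w^Tx),$$

for $\|v\|\le1$ and $w,w'\in\mathcal W$. With probability $1-o(1)$, all their sample means are within $Cn^{-\alpha/2}$ of their expectations.

*Proof.* We use the following theorem of Dirksen and Bednorz, as stated in [14, Theorem 1.12]. Let $\mathcal F$ be a class with subgaussian radius $\Delta=\sup_{F\in\mathcal F}\|F\|_{\psi_2}$ and Talagrand functional $\Gamma=\gamma_2(\mathcal F,\psi_2)$. For $t>0$, with probability at least $1-2\exp(-c\min(t^2,t\sqrt n))$,

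$$\sup_{F\in\mathcal F}\Big|\frac1n\sum_iF(x_i,y_i)^2-\mathbb EF^2\Big|\le C\Big(\frac{\Delta\Gamma}{\sqrt n}+\frac{\Gamma^2}n+\frac{t\Delta^2}{\sqrt n}\Big).$$

Each function in the lemma is displayed as a product $A\cdot A'$, and $4AA'=(A+A')^2-(A-A')^2$. So it suffices to apply the theorem to the finitely many classes $\{A\pm A'\}$. These are indexed by products of at most three copies of

$$\mathcal E=\{\Sigma^{1/2}w:\|w\|\le1,\ w^T\Sigma w\le R\}.$$

The labels are bounded, and $\sigma,\sigma'$ are bounded and Lipschitz. Hence $\Delta\le C$, and the parametrization is $C$-Lipschitz from the Euclidean norm to the $\psi_2$ norm.

The Gaussian width of $\mathcal E$ is at most

$$\sqrt R+\Big(\sum_{k\ge2}\lambda_k\Big)^{1/2}\le Cn^{(1-\alpha)/2}.$$

The majorizing measure theorem [14, Theorem 1.3] bounds the Euclidean $\gamma_2$ functional by a constant times the Gaussian width. So $\Gamma\le Cn^{(1-\alpha)/2}$. Take $t=n^{(1-\alpha)/2}$. $\square$

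## B Assumption Discussion

**Activations.** By symmetry, $\mu_j=1/2$ for ReLU, Softplus and Swish, and $\mu_j\ge1/2$ for ELU. For Sigmoid and Tanh, $\sigma'$ is positive and continuous, so $\mu_j\ge\mu_0$ on $\mathcal W$. The five standard smooth activations therefore satisfy Assumption 4 of [1]. As in that paper, ReLU lacks only the Lipschitz derivative.

**Residues.** In a regression model, $\|f\|_{L^8}\le C$ for every $a$, and $\mathbb E[r^2\mid x]\ge\mathbb E\varepsilon^2$. So our Assumption 4 holds whenever $W$ is deterministic. In all our examples the residues are uniformly subgaussian, and $\|r\|\asymp\sqrt n$ with probability $1-o(1)$. This gives the residue concentration assumption of [1].

**Alignment.** Write $x=x_B+\zeta zq$, where $x_B\sim N(0,\hat\Sigma)$ and $z\sim N(0,1)$ are independent. The exponent $\beta$ of [1] is defined by

$$\frac{|\sum_iz_ir_i|}{\sqrt n\,\|r\|}\asymp d^{-\beta/2}.$$

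If we choose $\mathbb E[Zg(Z)]=0$ in (6), then every example with deterministic weights has $\|\mathbb E[h\xi]\|\le n^{-8}$. Since $\mathbb E[z\mid x]$ is linear in $\xi$ and $\|f\|_{L^2}=O_P(m^{-1/2})$, we get $\mathbb E[zr]=O_P(n^{-1/2})$. Berry–Esseen then gives $\beta=1$, with the orders understood in probability.

If instead $\mathbb E[Zg(Z)]\ne0$ and $\nu>0$, then

$$\operatorname{Cov}(z,\xi_1)^2=1-e_1^T\hat\Sigma e_1/\lambda_1\to1.$$

In Theorems 4(2) and 5(2) this gives $|n^{-1}\sum_iz_ir_i|\to|\mathbb E[Zg(Z)]|>0$ in probability. Hence $\beta=0$, as used in Section 4.2.
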